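# Bayesian A\* Tree Search and the Cost of Approaching the Bayes Error: Matching Bounds for Road Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract** *Coughlan and Yuille showed that, for a class of Bayesian ensembles, A\* with an inadmissible heuristic tracks a road of length $N$ in $O(N)$ expected node expansions. We determine how accurate so fast a search can be. We assume a finite observation alphabet, strictly positive distributions, a positive order parameter $K_B$ and large $N$. Suppose that the probability of returning the wrong path may exceed the Bayes error by a small amount $\delta\ge e^{-cN}$. We prove that the least expected number of segments to be examined is of order $N+\delta^{-\gamma}$, up to powers of $\log(1/\delta)$ in the second term. The exponent $\gamma\in(0,1)$ is an explicit function of the ensemble. The lower bound holds for all randomized algorithms, whatever segments they examine, and A\* with a Chernoff heuristic attains it. Hence linear expected cost allows an excess error of $N^{-1/\gamma}$, up to logarithmic factors, and no less. We also determine the trade-off for all smaller $\delta$, down to $\delta=0$, where the cost is exponential.*

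**Keywords:** (I) Heuristic Search, (II) A\*, (III) Lower Bounds, (IV) MAP Estimation, (V) Branching Random Walks.

## 1 Introduction

A Bayesian model specifies the best possible estimate, but not how much of the data must be inspected to find it. Because the model also supplies an ensemble of problem instances, we can ask how the expected cost of inference grows as the required accuracy approaches the Bayes limit.

Coughlan and Yuille (2002) used such an ensemble to study the road tracking model of Geman and Jedynak (1996), in which a target path is hidden in a tree of depth $N$. Under a condition stronger than positivity of the order parameter $K_B$, they proved that A\* with a constant heuristic reward per segment expands $O(N)$ nodes and gets $O(1)$ segments wrong, both in expectation. They distinguished the target path, the maximum a posteriori (MAP) path and the algorithm's output, and compared only the first with the third. They also observed that raising the heuristic trades speed for accuracy, until it becomes admissible and the MAP path is guaranteed.

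We find the best possible form of this trade-off. Define the *excess error* of an algorithm as its probability of returning a path other than the target, minus the same probability for the MAP estimate. For every ensemble with a finite observation alphabet, strictly positive distributions and $K_B>0$, and for large $N$, we prove the following.

1. Every heuristic in the range considered by Coughlan and Yuille has excess error bounded away from zero (Theorem 5).
2. Another heuristic achieves excess error $N^{-1/\gamma}(\log N)^{C}$ with $O(N)$ expected expansions. No algorithm that examines $O(N)$ segments on average achieves $N^{-1/\gamma}(\log N)^{-C}$ (Theorem 9). The exponent $\gamma$ is given in equation (8).
3. For every sufficiently small $\delta>0$, we determine the least expected cost of excess error $\delta$ up to a power of $\log(1/\delta)$ (Theorem 8). One family of heuristics attains the whole curve. At $\delta=0$ the cost is exponential, and admissible A\* is optimal up to a power of $N$ (Theorem 9).

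The obstruction lies at the end of the road. Occasionally the last stretch of the target gives weak evidence, and many false subpaths then have a small chance of overtaking it. An algorithm must either look below each of them or accept that chance.

Three lines of earlier work are closely related.

Firstly, the model is a relative of sequential decoding of tree codes. Our reward is the metric of Fano (1963), best-first search on it is the stack algorithm (Zigangirov 1966, Jelinek 1969), and $K_B>0$ corresponds to rates below the cutoff rate. Linear mean cost in that regime is classical, and we obtain the $O(N)$ term of our upper bound by the classical argument. The lower bounds of Jacobs and Berlekamp (1967) and Arıkan (1996) concern bursts of computation on the way to the true path. Below the cutoff rate these bursts have finite mean, so they do not force a superlinear expected cost. More recently, Bacınoğlu (2025) gave upper bounds on the error caused by a fixed computational limit.

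Secondly, Karp and Pearl (1983) contrasted exact and approximate search in trees with random costs, and Pemantle (2009) proved lower bounds for approximate search that allow arbitrary queries. Their trees contain no target. Arias-Castro, Candès, Helgason and Zeitouni (2008) found statistical thresholds for detecting a planted path when all the data can be read.

Thirdly, the idea of a heuristic that is admissible up to a prescribed risk is due to Pearl and Kim (1982). The statistical pruning of Gowaikar and Hassibi (2007) is similar in spirit. Our heuristic implements this idea with a Chernoff bound. What is new, to our knowledge, is the trade-off curve and the proof that no algorithm improves on it.

Section (2) defines the model, the exponents and the heuristic. Section (3) bounds the error and the cost of A\*. Section (4) proves the lower bounds, and Section (5) shows that they match. The appendices contain the estimates on types and on branching random walks.

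## 2 Problem Formulation

### 2.1 The Ensemble and the Algorithms

Consider a $Q$-ary tree of depth $N$, with $Q\ge2$. Each node $x$ other than the root is a *segment*. It is reached from its parent by one of $Q$ moves $t$, and it carries an observation $y$ from an alphabet of size $J$. We write $|x|$ for its depth.

The target path $X_0,\dots,X_N$ starts at the root and has i.i.d. moves with law $P_{\Delta G}$. Given the target, the observations are independent, with law $P_{on}$ on the target and $P_{off}$ elsewhere. All three distributions are strictly positive, and $P_{on}\neq P_{off}$. Logarithms are natural.

The reward of a segment is
$$\xi(t,y)=\log\frac{P_{on}(y)}{P_{off}(y)}+\log P_{\Delta G}(t). \tag{1}$$
This is the reward of Coughlan and Yuille minus $\log Q$. Let $g(x)$ be the total reward of the path from the root to $x$. Put $\xi_{\max}=\max\xi$, $\bar\xi=\max|\xi|$ and $p=\min_yP_{off}(y)$.

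We write $P,E$ for the ensemble, and $P_0,E_0$ for the *null tree*, in which all observations are i.i.d. with law $P_{off}$. For a leaf $w$ and a full set of observations $Y$,
$$P(X_N=w,\,Y)=e^{g(w)}P_0(Y),\qquad P(Y)=Z\,P_0(Y),\qquad Z=\sum_{|w|=N}e^{g(w)}. \tag{2}$$
This is the spine change of measure for branching random walks (Lyons 1997). Let $M_k$ be the largest reward of a leaf in a tree of depth $k$. A MAP estimate is any leaf with reward $M_N$.

An *algorithm* knows the distributions and may be randomized. It adaptively *tests* segments, which means that it reads their observations, and then returns a leaf $\hat X$. It may test any segment at any time. Let $T$ be the number of tests. A node expansion counts as $Q$ tests. By (2), the excess error is
$$\varepsilon=E_0\big[e^{M_N}-e^{g(\hat X)}\big]\ \le\ P\{g(\hat X)<M_N\}. \tag{3}$$
We call the right side the *miss probability*. We prove lower bounds for $\varepsilon$ and upper bounds for the miss probability, so the results hold for both criteria.

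### 2.2 Order Parameters and Exponents

Define $\phi(s)=\log\sum_{t,y}P_{off}(y)e^{s\xi(t,y)}$. By independence,
$$E_0\sum_{|x|=n}e^{sg(x)}=e^{n\phi(s)},\qquad E\,e^{sg(X_n)}=e^{n\phi(1+s)}. \tag{4}$$
The function $\phi$ is strictly convex, with $\phi(0)=\log Q$ and $\phi(1)=0$. The two order parameters of Coughlan and Yuille are $K=\phi'(1)$ and $K_B=-2\phi(1/2)$.

**We assume throughout that $K_B>0$.** Then $0<K<\xi_{\max}$, and convexity gives
$$\phi(s)\ge(s-1)K. \tag{5}$$
The letters $c,C$ denote positive constants that depend only on the ensemble and may change from line to line.

Put
$$G(s)=\phi(s)/s,\qquad I(s)=s\phi'(s)-\phi(s)=s^2G'(s).$$
The function $I$ increases strictly for $s\ge0$, with $I(0)<0<I(1)$. Let $s_*\in(0,1)$ be its zero. Then $G$ decreases from $+\infty$ to
$$v_*=G(s_*)=\phi'(s_*)<0,$$
and afterwards increases through $G(1)=0$ to $G(\infty)=\xi_{\max}$. The number $v_*$ is the asymptotic reward per segment of the best path in a null tree.

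Let $\tilde\phi(r)=\phi(r)$ for $r\ge s_*$, and $\tilde\phi(r)=rv_*$ for $r\le s_*$. This replaces part of $\phi$ by a tangent. Hence $\tilde\phi$ is convex, continuously differentiable, at most $\phi$, and negative on $(0,1)$. Define
$$A(u)=\phi(u)+\tilde\phi(1-u). \tag{6}$$
The function $A$ is convex, with $A(0)>0$ and $A(1/2)\le-K_B$. So it has exactly one zero $u_0$ in $(0,1/2)$, and $A'(u_0)<0$.

By convexity, $G(u_0)=-\tilde\phi(1-u_0)/u_0$ lies in $(0,K]$. Therefore $u_0<s_*$, and there is a unique $u_\infty\in(0,u_0)$ with $G(u_\infty)=\xi_{\max}$. Note that $A>0$ on $[u_\infty,u_0)$.

For $u\in[u_\infty,u_0]$, define $s(u)\in(1,\infty]$ and $\beta(u)$ by
$$G(s(u))=G(u),\qquad \beta(u)=u/s(u). \tag{7}$$
The function $\beta$ increases continuously from $0$ to $\beta(u_0)<1/2$. Our main exponent is
$$\gamma=\frac{\beta(u_0)}{1-\beta(u_0)}=\frac{u_0}{s(u_0)-u_0}\in(0,1). \tag{8}$$
The full trade-off is described by
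$$\Phi_N(L)=\min_{u_\infty\le u\le u_0}\{\beta(u)L+NA(u)\},\qquad 
\Gamma_N(\Delta)=\min_{u_\infty\le u\le u_0}\frac{\beta(u)\Delta+NA(u)}{1-\beta(u)}. \tag{9}$$

The condition $\Psi_1>\log Q$ of Coughlan and Yuille is equivalent to $I(1/2)>0$, that is, to $s_*<1/2$. In their regime, therefore, $u_0$ is simply the smaller root of $\phi(u)+\phi(1-u)=0$. The tangent in $\tilde\phi$ accounts for instances in which the target is so weak that an ordinary distractor beats it.

### 2.3 A\* with the Chernoff Heuristic

A\* keeps a queue, which initially contains the root. At each step it removes a node that maximizes $f(x)=g(x)+h(N-|x|)$, breaking ties by a fixed rule. If the node is a leaf, A\* returns it. Otherwise A\* expands it, by testing its $Q$ children and adding them to the queue.

The heuristics of Coughlan and Yuille have the form $h(k)=kH$, where $H=H_L+H_P-\log Q<K$. We use instead, for a parameter $L\ge1$, the *Chernoff heuristic*
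$$h_L(k)=\min_{1\le s\le\infty}\{L/s+kG(s)\}. \tag{10}$$
By (4), a null tree of depth $k$ has a leaf with reward above $h_L(k)$ with probability at most $e^{-L}$.

## 3 Upper Bounds with the Chernoff Heuristic

We first record the properties of the heuristic that we need.

**Theorem 1.** *(i) $h_L(0)=0$ and $\min(L,kK)\le h_L(k)\le L$.*

*(ii) $u\,h_L(k)\le\beta(u)L+k\phi(u)$ for $u\in[u_\infty,u_0]$.*

*(iii) If $L\ge N\log(1/p)$, then $h_L(k)=k\xi_{\max}$ for all $k\le N$, so the heuristic is admissible.*

Proof. By (5), the expression minimized in (10) is at least $L/s+(1-1/s)kK$. Together with the choices $s=1$ and $s=\infty$, this gives (i). For (ii), take $s=s(u)$. For (iii), keep a single term of the sum defining $\phi$ to obtain
$$G(s)\ge\xi_{\max}-s^{-1}\log(1/p). \tag{11}$$
The minimum in (10) is then attained at $s=\infty$. ∎

Next we show that each node left in the queue contributes about $e^{-L}$ to the miss probability. This requires an argument, because such a node may lie on the target.

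**Theorem 2.** *The miss probability of A\* with heuristic $h_L$ is at most $(2+L/K)\,e^{-L}\,E[T]$.*

Proof. Condition on the complete run. Every path from the root to a leaf meets exactly one member of the set formed by $\hat X$ and the final queue. Nothing below these nodes has been tested.

A miss requires a queue node $x$, with $k=N-|x|\ge1$, below which some leaf gains more than
$$d=g(\hat X)-g(x)\ge h_L(k).$$
By (2) and $\phi(1)=0$, the conditional probabilities that the target passes through the members of the set are proportional to $e^{g}$. So it passes through $x$ with probability at most $e^{-d}$. If it does, the subtree of $x$ is a copy of the ensemble of depth $k$. Otherwise the subtree is null. The contribution of $x$ is therefore at most
$$P_0\{M_k>d\}+e^{-d}P\{M_k>d\}.$$

Let $s$ attain the minimum in (10). If $s=\infty$, both terms vanish. Otherwise the first is at most $e^{k\phi(s)-sd}\le e^{-L}$. If $k\ge L/K$, then $d\ge L$, and the second is also at most $e^{-L}$.

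If $k<L/K$, group the leaves by the depth $j$ of their last ancestor on the target. By (4), Jensen's inequality and $\phi(s)\ge0$,
$$E\,e^{(s-1)M_k}\le\sum_{j=0}^k e^{j\phi(s)}\big(E_0e^{sM_{k-j}}\big)^{(s-1)/s}\le(k+1)e^{k\phi(s)}.$$
So the second term is at most $(k+1)e^{k\phi(s)-sd}\le(1+L/K)e^{-L}$. The result follows because the queue has at most $T$ members. ∎

To bound the cost, we compare each expanded node both with the target and with a good distractor.

**Theorem 3.** *For all $N,L\ge1$, A\* with heuristic $h_L$ satisfies*
$$E[T]\le CN+CL^Ce^{\Phi_N(L)}.$$

Proof. At most $N$ target nodes are expanded. Let $F_i$ be the set of off-target nodes whose last target ancestor is $X_i$, and put $m=N-i$. When $x\in F_i$ is expanded, $X_i$ has already been expanded and no leaf has been removed. Hence every path from $X_{i+1}$ to a leaf has a node in the queue, whose $f$-value is at most $f(x)$.

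Call $x\in F_i$ *ordinary* if $g(x)\ge g(X_j)$ for some $j>i$. Given the target and its observations, the observations in $F_i$ are null. Markov's inequality with exponent $1/2$, together with (4), bounds the expected number of ordinary nodes in $F_i$ by
$$\sum_{n,l\ge1}e^{(n+l)\phi(1/2)}\le C.$$
These nodes contribute $CN$ in total.

Let $V_i$ count the expanded nodes of $F_i$ that are not ordinary, and let $x$ be one of them. We derive two lower bounds on $f(x)$.

The target node $X_j$ in the queue has $g(X_j)>g(x)$ and $f(X_j)\le f(x)$. Thus $h_L(N-j)<L$, and Theorem 1(i) gives $h_L(N-j)\ge(N-j)K$. Therefore
$$f(x)-g(X_i)\ge R:=\min_{i<j\le N}\{g(X_j)-g(X_i)+(N-j)K\}.$$
By (4) and (5),
$$E\,e^{-\lambda R}\le m\,e^{m\phi(1-\lambda)}\qquad(0\le\lambda\le1). \tag{12}$$

Since $x$ is not a leaf, $m\ge2$. Choose a sibling of $X_{i+2}$ by a fixed rule. Its subtree is a null tree of depth $m-2$. Let $b\le0$ be the *bottleneck* of this subtree: the maximum, over its root-to-leaf paths, of the smallest partial reward on the path. Since $h_L\ge0$,
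$$f(x)-g(X_i)\ge R':=b-2\bar\xi.$$
The variable $R'$ is independent of the target, its observations and the observations in $F_i$. Theorem B.1 gives
$$E\,e^{-\lambda R'}\le Cm^Ce^{-\lambda mv_*}\qquad(0\le\lambda\le1). \tag{13}$$

Let $u$ attain $\Phi_N(L)$, and set $\lambda=\min(u,1-s_*)$. Then $\phi(1-\lambda)-(u-\lambda)v_*=\tilde\phi(1-u)$. The two lower bounds on $f(x)$ imply
$$V_i\le\sum_{x\in F_i}\exp\{u(f(x)-g(X_i))-\lambda R-(u-\lambda)R'\}.$$
Apply (4) and Theorem 1(ii) at each of the $m$ depths of $F_i$, and then use (12) and (13). This yields
$$E[V_i]\le Cm^Ce^{\beta(u)L+mA(u)}\le Cm^Ce^{\Phi_N(L)}.$$
The indices with $m\le2L/K_B$ therefore contribute at most $CL^Ce^{\Phi_N(L)}$.

For $m>2L/K_B$, use only $R$, with exponent $1/2$ and the bound $h_L\le L$:
$$E[V_i]\le\sum_{n\ge1}e^{n\phi(1/2)}\,e^{L/2}\,m\,e^{m\phi(1/2)}\le Cm\,e^{-mK_B/4}.$$
These terms have a bounded sum. ∎

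## 4 Lower Bounds for All Algorithms

Call a non-leaf node $x$ *untouched* if the algorithm tests no strict descendant of $x$ and returns a leaf that is not below $x$. Put $p_k(d)=P_0\{M_k\ge d\}$. The next result shows that the risks of different untouched nodes add up, without any independence between them.

**Theorem 4.** *For every algorithm and every $1\le k<N$,*
$$\varepsilon\ \ge\ E\sum_{|x|=N-k}\mathbf 1\{x\text{ untouched}\}\;p_k\big(\log(2Z)-g(x)\big). \tag{14}$$
*Consequently, for every $L$,*
$$\varepsilon+e^{-L}(E[T]+1)\ \ge\ E\sum_{|x|=N-k}\min\big\{e^{-L},\,p_k(\log(2Z)-g(x))\big\}. \tag{15}$$

Proof. Fix the algorithm's random seed, and let $U_x$ indicate that $x$ is untouched. The run does not depend on the observations strictly below $x$ until it tests one of them. So $U_x$ is a function of the other observations.

Let $r_x$ be the largest reward of a leaf below $x$, and $r'_x$ the largest reward of any other leaf. At most one node $x$ of depth $N-k$ has $r_x>r'_x$. If that node is untouched, then $g(\hat X)\le r'_x$. Hence
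$$e^{M_N}-e^{g(\hat X)}\ge\sum_{|x|=N-k}U_x\,(e^{r_x}-e^{r'_x})_+ .$$

Under $P_0$, the variable $r_x-g(x)$ has the law of $M_k$ and is independent of $(U_x,g(x),r'_x)$. In the expectation of each term we may therefore replace it by a copy $M'$ that is independent of the whole tree. Since $e^{r'_x}\le Z$, equation (3) gives
$$\varepsilon\ge\sum_xE_0\big[U_x(e^{g(x)+M'}-Z)_+\big]\ge\sum_xE_0\big[U_x\,Z\,p_k(\log(2Z)-g(x))\big].$$
By (2), this is (14). At most $T+1$ nodes of a given depth are touched, which gives (15). ∎

The next two results use the fact that the target carries a constant share of the posterior. Group the leaves by their last target ancestor, and use (4) and the subadditivity of the square root:
$$E\big[(Ze^{-g(X_N)})^{1/2}\big]\le\sum_{m\ge0}e^{-mK_B}=:\kappa. \tag{16}$$

**Theorem 5.** *For each fixed $H<K$, the excess error of A\* with heuristic $h(k)=kH$ is bounded away from zero as $N\to\infty$.*

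Proof. For $1\le k<N$, let $z=X_{N-k}$, and let $x$ be a sibling of $z$ chosen by a fixed rule. Consider the event that
$$g(x)<g(z),\qquad g(X_{N-k+j})-g(z)\ge jH\quad(1\le j\le k).$$
The first condition holds if $z$ has a most probable move and a larger likelihood ratio than $x$. The second is independent of the first, and asks a random walk with positive drift $K-H$ to stay nonnegative. So the event has probability at least some $c_H>0$, for all $k$ and $N$.

On this event, whenever $x$ is in the queue, so is a target node with a larger $f$-value. Thus $x$ is untouched.

By (16), the law of large numbers and $K<\xi_{\max}$, the probability that $\log(2Z)-g(x)>k\xi_{\max}$ tends to zero as $k\to\infty$, uniformly in $N>k$. Fix $k$ so that it is below $c_H/2$. Since $p_k(k\xi_{\max})\ge p^k$, inequality (14) gives $\varepsilon\ge c_Hp^k/2$. ∎

**Theorem 6.** *There are $\delta_0>0$ and $N_0$ such that, for $N\ge N_0$, every algorithm with $\varepsilon\le\delta_0$ has $E[T]\ge cN$.*

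Proof. The MAP estimate is correct with probability $E[e^{M_N}/Z]\ge E[e^{g(X_N)}/Z]$. By (16) and Jensen's inequality, this is at least $\kappa^{-2}$. Take $\delta_0=\kappa^{-2}/2$.

For a fixed seed, the runs with at most $n$ tests have at most $J^n$ possible outputs. Each has prior probability at most $q^N$, where $q=\max P_{\Delta G}<1$. Hence
$$\kappa^{-2}/2\le P\{\hat X=X_N\}\le P\{T>n\}+J^nq^N.$$
Now take $n$ to be a small multiple of $N$. ∎

We come to the main lower bound. We exhibit instances in which the target ends weakly, while many false subpaths fall behind it and could still catch up.

**Theorem 7.** *There are $L_0,N_0$ such that, for $L\ge L_0$ and $N\ge N_0$, every algorithm satisfies*
$$e^L\varepsilon+E[T]+1\ \ge\ L^{-C}e^{\Phi_N(L)}.$$

Proof. *Step 1: the slopes.* For $u\in[u_\infty,u_0]$, write $s=s(u)$ and $\tau=\max(1-u,s_*)$, and put
$$a_-=\phi'(u),\qquad a=\phi'(\tau),\qquad a_+=\phi'(s).$$
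The values of $\phi'$ and $I$ at $\infty$ are their finite limits (Appendix A). Since $u<s_*\le\tau<1<s$, we have $a_-<v_*\le a<a_+$.

Define $\theta\in(0,1)$ by $a=(1-\theta)a_-+\theta a_+$, and let $\ell(u)=\theta I(s)$. All these quantities are continuous in $u$. By compactness, $\theta$, $1-\theta$, $\ell$ and $a_+-a_-$ are bounded above and bounded away from zero.

The definitions give
$$a-I(\tau)=\tilde\phi(1-u)+ua,\qquad -I(u)=u(G(u)-a_-),\qquad \beta(u)I(s)=u(a_+-G(u)).$$
Combining them, we obtain
$$a-I(\tau)-(1-\theta)I(u)=A(u)+\beta(u)\ell(u). \tag{17}$$

*Step 2: the lengths.* Choose $u$ and a real number $\bar m\le N$ by the first applicable rule:

- If $L\le N\ell(u_0)$, take $u=u_0$ and $\bar m=L/\ell(u_0)$.
- If $L\ge N\ell(u_\infty)$, take $u=u_\infty$ and $\bar m=N$.
- Otherwise take $\bar m=N$ and, by continuity, a $u$ with $\ell(u)=L/N$.

Since $A(u_0)=0$ and $\beta(u_\infty)=0$, in all three cases
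$$\bar m\,\ell(u)\le L,\qquad \bar m\{A(u)+\beta(u)\ell(u)\}=NA(u)+\beta(u)L\ge\Phi_N(L). \tag{18}$$
Set
$$m=\lfloor\bar m\rfloor-1,\qquad k=\lceil\theta m+\omega\log m\rceil,\qquad n=m-k,$$
where the constant $\omega$ is fixed in Step 4. We have $m\le CL$ and $m<N$. By choosing $L_0,N_0$ large after $\omega$, we ensure that $m$ is large and $n,k\ge1$.

*Step 3: the candidates.* Let $z=X_{N-m}$, and let $z'$ be a sibling of $z$ chosen by a fixed rule. Let $\mathcal E_1$ be the event
$$\sum_{i=0}^{N-m}\exp\big\{s_*\big(g(X_i)-g(z)+(N-m-i)v_*\big)\big\}\le C_1 .$$
Read backwards from $z$, the target rewards are i.i.d. with mean $K>v_*$. So this sum has the law of a partial sum of one fixed, almost surely convergent series. We can therefore choose $C_1$ so that $P(\mathcal E_1)\ge1/2$ for all $N$ and $m$.

We now use the sets of words $W(\cdot,\cdot)$ from Theorem A.1. Let $\mathcal E_2$ be the event that the last $m$ target segments spell a word in $W(\tau,m)$. Call a node $x$ lying $n$ levels below $z'$ a *candidate* if $\mathcal E_1$ and $\mathcal E_2$ hold and the $n$ segments leading from $z'$ to $x$ spell a word in $W(u,n)$. Every candidate has depth $N-k$.

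The events $\mathcal E_1,\mathcal E_2$ and the null tree below $z'$ are independent. By Theorem A.1, (17) and (18), the expected number of candidates is at least
$$m^{-C}e^{m(a-I(\tau))-nI(u)}\ \ge\ m^{-C'}e^{\Phi_N(L)}. \tag{19}$$

*Step 4: each candidate has a chance.* Condition on the target, its observations, and the observations on the path from $z'$ to a node $x$, with values that make $x$ a candidate. All other observations are null. Let $\mathcal S$ be the union of the target path and the path from the root to $x$.

Group the leaves by their last ancestor $x'$ in $\mathcal S$. Since $s_*<1$ and $\phi(s_*)=s_*v_*$, equation (4) bounds the conditional expectation of $Z^{s_*}$ by
$$\sum_{x'\in\mathcal S}\exp\big\{s_*\big(g(x')+(N-|x'|)v_*\big)\big\}.$$
By $\mathcal E_1$, the nodes of depth less than $N-m$ contribute at most $C_1e^{s_*(g(z)+mv_*)}$. A node of $\mathcal S$ at depth $N-m+j$ has $g(x')\le g(z)+ja+C$, by Theorem A.1(i) and $a_-\le a$. Since $v_*\le a$, the whole sum is at most $Cm\,e^{s_*(g(z)+ma)}$.

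By Markov's inequality, with conditional probability at least $1/2$,
$$\log(2Z)\le g(z)+ma+C\log m.$$
Also $g(x)\ge g(z)+na_--C$. On this event, therefore,
$$\log(2Z)-g(x)\le ka_+-(k-\theta m)(a_+-a_-)+C_2\log m,$$
where $C_2$ does not depend on $\omega$. Choose $\omega$ so that the right side is at most $ka_+-C_0$, with $C_0$ as in Appendix A.

We have $kI(s)\le m\ell(u)+C\log m\le L+C\log m$. So Theorem A.2 gives, on the same event,
$$p_k(\log(2Z)-g(x))\ge m^{-C}e^{-L}.$$
Together with (19), this shows that the right side of (15) is at least $m^{-C}e^{-L+\Phi_N(L)}$. The result follows because $m\le CL$. ∎

## 5 The Optimal Trade-off

Let $T_N(\delta)$ be the infimum of $E[T]$ over all algorithms with excess error at most $\delta$. Eliminating $L$ from the preceding bounds gives our main result.

**Theorem 8.** *Consider an ensemble as in Section (2.1) with $K_B>0$. There are $\delta_0>0$ and $N_0$ such that, for $N\ge N_0$, $0<\delta\le\delta_0$ and $\Delta=\log(1/\delta)$,*
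$$c\,\big(N+\Delta^{-C}e^{\Gamma_N(\Delta)}\big)\ \le\ T_N(\delta)\ \le\ C\,\big(N+\Delta^{C}e^{\Gamma_N(\Delta)}\big).$$
*The upper bound is attained by A\* with a Chernoff heuristic whose miss probability is at most $\delta$.*

Proof. Write $\Gamma=\Gamma_N(\Delta)$, so that $0\le\Gamma\le\gamma\Delta\le\Delta$. Put
$$L^*=\Delta+\Gamma=\min_u\frac{\Delta+NA(u)}{1-\beta(u)}.$$
For every $u$ we have $\beta(u)L^*+NA(u)\ge L^*-\Delta$, with equality at the minimizer. Hence $\Phi_N(L^*)=\Gamma$. The function $\Phi_N$ is nondecreasing and $\frac12$-Lipschitz, because $0\le\beta<1/2$. We take $\delta_0$ small, so that $\Delta$ is large.

For the lower bound, apply Theorem 7 with $L=L^*-\omega\log\Delta$, for a large constant $\omega$. An algorithm with $\varepsilon\le\delta$ has $e^L\varepsilon\le\Delta^{-\omega}e^\Gamma$, whereas
$$L^{-C}e^{\Phi_N(L)}\ge(2\Delta)^{-C}\Delta^{-\omega/2}e^\Gamma\ge2\Delta^{-\omega}e^\Gamma .$$
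So $E[T]+1\ge\Delta^{-\omega}e^\Gamma$. Combining this with Theorem 6 gives the lower bound.

For the upper bound, let $C_1$ be the exponent of $L$ in Theorem 3, and now take $\omega=2C_1+2$. Put
$$S=\max(N,\Delta^\omega e^\Gamma),\qquad \rho=Se^{-\Gamma},\qquad \Lambda=L^*+\log\rho,\qquad L=\Lambda+2\log\Lambda .$$
Since $\rho\ge\Delta^\omega$, we have $\Lambda\le2\Delta+\log\rho\le C\rho^{1/\omega}$. The Lipschitz property gives
$$L^{C_1}e^{\Phi_N(L)}\le C\Lambda^{C_1+1}\rho^{1/2}e^\Gamma\le CS.$$
So $E[T]\le CS$ by Theorem 3. Since $e^{-L}=\delta/(S\Lambda^2)$, Theorem 2 bounds the miss probability by $C\delta/\Lambda\le\delta$. ∎

The curve takes a simple form at both ends.

**Theorem 9.** *Under the same assumptions, there are $c_1,C_1>0$ such that the following hold for large $N$.*

*(i) If $e^{-c_1N}\le\delta\le\delta_0$, then*
$$c\,(N+\Delta^{-C}\delta^{-\gamma})\le T_N(\delta)\le C\,(N+\Delta^{C}\delta^{-\gamma}).$$

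*(ii) If $0\le\delta\le e^{-C_1N}$, then*
$$N^{-C}e^{NA(u_\infty)}\le T_N(\delta)\le N^{C}e^{NA(u_\infty)},$$
*where $A(u_\infty)>0$. The admissible heuristic $k\xi_{\max}$ attains the upper bound.*

*(iii) A\* with a Chernoff heuristic achieves miss probability at most $N^{-1/\gamma}(\log N)^C$ with $E[T]=O(N)$. For every fixed $B$ and all $N$ large enough in terms of $B$, every algorithm with $E[T]\le BN$ has $\varepsilon\ge N^{-1/\gamma}(\log N)^{-C}$.*

Proof. (i) Convexity gives $A(u)\ge c(u_0-u)$ on $[u_\infty,u_0]$. The function $\beta/(1-\beta)$ is bounded and is differentiable at $u_0$, so it is at least $\gamma-C(u_0-u)$ on this interval. The expression minimized in $\Gamma_N$ is therefore at least
$$\gamma\Delta+(cN-C\Delta)(u_0-u).$$
Thus $\Gamma_N(\Delta)=\gamma\Delta$ for $\Delta\le c_1N$, and Theorem 8 applies.

(ii) We have $G'\le-c$ on $[u_\infty,u_0]$. By (11), it follows that $\beta(u)\ge c(u-u_\infty)$. Since $A$ is Lipschitz, the expression minimized in $\Gamma_N$ is at least
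$$NA(u_\infty)+(c\Delta-CN)(u-u_\infty).$$
So $\Gamma_N(C_1N)=NA(u_\infty)$ for large $C_1$. The lower bound follows from Theorem 8 and the monotonicity of $T_N$. For the upper bound, use Theorems 1(iii) and 3 with $L=N\log(1/p)$, and note that $\Phi_N(L)\le NA(u_\infty)$.

(iii) Apply (i) with $\delta=N^{-1/\gamma}(\log N)^{\pm\omega}$, for a large constant $\omega$. With the plus sign, the upper bound is $O(N)$ and is attained by A\*. With the minus sign, the lower bound divided by $N$ tends to infinity. ∎

As an example, take $Q=3$, a uniform prior, and a binary filter that is wrong with probability $0.05$ both on and off the road. Then
$$\phi(s)=(1-s)\log3+\log(0.05\cdot19^{s}+0.95\cdot19^{-s}).$$
This gives $K_B\approx0.56$, $u_0\approx0.233$, $s(u_0)\approx3.22$ and $u_\infty\approx0.205$. The best excess error at linear expected cost is about $N^{-12.8}$. Guaranteeing the MAP path requires about $e^{0.11N}$ tests on average.

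## 6 Conclusion

For road tracking ensembles with $K_B>0$, we have determined how far the accuracy of Bayesian tree search can be improved at a given expected cost. The constant heuristics of Coughlan and Yuille leave a constant excess error. The Chernoff heuristic reduces it to $N^{-1/\gamma}$, up to logarithmic factors, while keeping $O(N)$ expected expansions, and no algorithm of linear expected cost achieves a better power of $N$. Increasing the parameter of the same heuristic traces the optimal curve all the way to admissible search.

The results count tests rather than queue operations, and they measure error by whether the whole path is correct. We have not determined the logarithmic factors, the trade-off for the expected number of wrong segments, or the behaviour when $K_B\le0$.

## Appendix A: Paths with a Prescribed Slope

A path spells a *word* in the symbols $(t,y)$. For $s\ge0$, define the distribution
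$$\mu_s(t,y)=P_{off}(y)e^{s\xi(t,y)-\phi(s)},$$
and let $\mu_\infty$ be its limit as $s\to\infty$. Then
$$\sum\mu_s\,\xi=\phi'(s),\qquad \sum\mu_s\log(\mu_s/P_{off})=I(s).$$
So $\phi'$ and $I$ extend to finite continuous functions on $[0,\infty]$, with $\phi'(\infty)=\xi_{\max}$.

We use one fact from the method of types (Cover and Thomas 1991). Over an alphabet of size $QJ$, the number of words of length $n$ with a given attainable type $\mu$ is at least $(n+1)^{-QJ}e^{n\mathcal H(\mu)}$, where $\mathcal H$ is the entropy. We combine it with a rotation argument that is standard for branching random walks (see Addario-Berry and Reed 2009).

**Theorem A.1.** *There are constants $C_0,C$ such that, for all $s\in[0,\infty]$ and $n\ge1$, some set $W(s,n)$ of words of length $n$ has the following properties.*

*(i) Each word has reward at least $n\phi'(s)-C_0$, and its prefix of length $j$ has reward at most $j\phi'(s)+C_0$, for every $j$.*

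*(ii) In a null tree, the expected number of paths from the root that spell a word of $W(s,n)$ is at least $(n+1)^{-C}e^{-nI(s)}$.*

*(iii) A given block of $n$ consecutive target segments spells a word of $W(s,n)$ with probability at least $(n+1)^{-C}e^{n(\phi'(s)-I(s))}$.*

Proof. Choose a type $\mu$ that is within $1/n$ of $\mu_s$ in every coordinate. Words of this type have reward $n\alpha$, where $n\alpha=n\phi'(s)+O(1)$. Moreover, $n|\mathcal H(\mu)-\mathcal H(\mu_s)|=O(\log(n+1))$. Both bounds are uniform in $s$. Hence the sum of $\prod_jP_{off}(y_j)$ over these words is at least $(n+1)^{-C}e^{-nI(s)}$.

Let $W(s,n)$ consist of the words of type $\mu$ whose prefix of length $j$ has reward at most $j\alpha$, for every $j$. Any word of type $\mu$ can be rotated into this set, by starting just after a position $j$ that maximizes the prefix reward minus $j\alpha$. So $W(s,n)$ contains at least a fraction $1/n$ of the type class. This proves (i) and (ii).

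The target spells a given word with probability $\prod_jP_{off}(y_j)e^{\xi(t_j,y_j)}$, which gives (iii). ∎

**Theorem A.2.** *For all $s\in[1,\infty]$ and $k\ge1$,*
$$p_k(k\phi'(s)-C_0)\ge(k+1)^{-C}e^{-kI(s)}.$$

Proof. In a null tree of depth $k$, let $V$ count the leaves that spell a word of $W(s,k)$. Condition on a given leaf spelling such a word. By Theorem A.1(i), Markov's inequality, and (4) with exponent $1$, the expected number of other such leaves that branch from it at depth $j$ is at most
$$e^{2C_0-(k-j)\phi'(s)}.$$
Since $\phi'(s)\ge K>0$, summing over $j$ gives $E_0V^2\le C\,E_0V$. Therefore
$$P_0\{V>0\}\ge(E_0V)^2/E_0V^2\ge E_0V/C,$$
and the result follows from Theorem A.1(i) and (ii). ∎

## Appendix B: The Bottleneck of a Null Tree

We use the following special case of Theorem 1.2 of Hu and Shi (2009). Let $V$ be a branching random walk with $Q\ge2$ children per node and bounded displacements. Suppose that
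$$E\sum_{|x|=1}e^{-V(x)}=1,\qquad E\sum_{|x|=1}V(x)e^{-V(x)}=0.$$
Then $\min_{|x|=j}V(x)/\log j\to3/2$ in probability.

In a null tree, the walk $V(x)=s_*(|x|v_*-g(x))$ satisfies these conditions. So, with $C_1=2/s_*$,
$$P_0\{M_j\ge jv_*-C_1\log j\}\to1. \tag{20}$$

Let $b_j=\max_{|w|=j}\min_{x\preceq w}g(x)$, where $x$ ranges over the path from the root to $w$, including both ends.

**Theorem B.1.** *For $j\ge0$ and $0\le\lambda\le1$, we have $E_0e^{-\lambda b_j}\le C(j+2)^Ce^{-\lambda jv_*}$.*

Proof. Since $\phi'(s_*)<0$, there is $\eta>0$ with $\phi(s_*+\eta)\le\phi(s_*)$. Consider the pairs $x\preceq w$, with $|w|=j$, such that
$$g(w)\ge jv_*-C_1\log j,\qquad g(w)-g(x)\ge C_2\log j.$$
Apply Markov's inequality with exponent $s_*$ for the first condition and $\eta$ for the second. By (4), the expected number of such pairs is at most
$$j^{s_*C_1-\eta C_2}\sum_{k=0}^je^{k(\phi(s_*+\eta)-\phi(s_*))}\le(j+1)\,j^{s_*C_1-\eta C_2}.$$
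This tends to zero if $C_2$ is large. By (20), it follows that $b_j\ge jv_*-(C_1+C_2)\log j$ with probability tending to one. We always have $b_j\ge-j\bar\xi$, so there is a constant $C_3$ such that
$$P_0\{b_j\ge jv_*-C_3\log(j+2)\}\ge1/2\qquad\text{for all }j\ge0.$$

For an integer $0\le l\le j$, the variable $b_j+l\bar\xi$ is at least the maximum of $Q^l$ independent copies of $b_{j-l}$. Since $v_*<0$, this gives
$$P_0\{b_j<jv_*-C_3\log(j+2)-l\bar\xi\}\le2^{-Q^l}.$$
For $l>j$ this probability is zero. The series $\sum_le^{(l+1)\bar\xi}\,2^{-Q^l}$ converges, which proves the case $\lambda=1$. Jensen's inequality gives the other cases. ∎
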